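# The Exact Cost of Transfer Across Sensors in Multi-task POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2023) showed that upstream multi-task learning speeds up a partially observable downstream task, provided that the model class built upstream approximates that task. We determine what this proviso costs in their first example, where all tasks share a transition kernel and differ in their emission distributions, or *sensors*. We define a one-step quantity $\mathsf E$ of the sensors and prove that, at horizon $H$, the worst-case number of upstream episodes needed for transfer is $\exp(H\mathsf E\pm\tilde O(\sqrt H))$. The lower bound holds for every algorithm, even with known sensors, on instances in which each task alone is learnable from polynomially many episodes. The upper bound does not require knowing the sensors. The exponent vanishes exactly when the target sensor is a Blackwell garbling of a single source sensor, so a target in the convex hull of the sources can still be exponentially expensive. On the other hand, pooling $N$ sources can reduce the cost to its $N$-th root, and never by more.

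## 1 Introduction

In multi-task reinforcement learning (RL), experience from several source tasks is pooled upstream and reused on a target task downstream. A basic case is a fleet of robots that act in one world with different sensors. Huang, Cheng, Yang, Tan and Liang (2023) developed a theory of such problems for partially observable Markov decision processes (POMDPs) and predictive state representations (PSRs), and this case is their Example 1. They estimate the common transition kernel upstream and pair it with all possible target sensors. The log bracketing number of the downstream class then falls from $\tilde O(H|\mathcal S|^2|\mathcal A|+H|\mathcal S||\mathcal O|)$ to $\tilde O(H|\mathcal S||\mathcal O|)$.

Their downstream guarantee (Theorem 2 there) depends on the approximation error of this class, and their examples assume that the error is zero. An end-to-end guarantee would have to bound it in terms of the upstream sample size. This leads to the question:

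> *How much experience with old sensors is needed before it helps an agent with a new one?*

There are two difficulties. First, *the sensor determines where the agent can go*. A slightly different sensor may let the target agent reach states that source agents almost never reach. Second, *reaching a state is not the same as learning about it*. The source agent does not see whether it succeeded, so the value of an episode depends on how well rare successes can be told apart from failures.

Our contributions are as follows.

1. We introduce the **sensor exponent** $\mathsf E$. It measures how well a source sensor can imitate the target when episodes may be reweighted under a second-moment constraint. It is zero if and only if the target is a garbling of one source.
2. For every collection of revealing sensors with $\mathsf E>0$, we construct polynomial-size instances in which an upstream episode is worth at most $\exp(-H\mathsf E+O(\sqrt H))$ downstream episodes. Below the corresponding sample size, every small downstream class has constant approximation error.
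3. We give an upstream algorithm that attains the same exponent for every transition kernel, with unknown sensors.

The downstream result for Example 1 therefore has a polynomial end-to-end version for all kernels precisely when the target sensor is a garbling of a source sensor.

## 2 Related Work

**Transfer in RL.** The closest work is Huang et al. (2023). For low-rank MDPs, Cheng et al. (2022) and Agarwal et al. (2023) obtain polynomial guarantees from linear-span and reachability assumptions. Agarwal et al. also show that online access to the sources may fail to yield a usable frozen representation, even with shared latent dynamics. Our obstruction persists with known emissions and unrestricted downstream learners, and we compute its exact exponent. Etesami and Geiger (2020) study identification under a change of sensors.

**Single-task POMDPs.** Our algorithm uses the observable operators and likelihood confidence sets of Jin et al. (2020), Liu et al. (2022) and Huang et al. (2023). The Hellinger bound on operator errors follows Chen et al. (2022). Chen et al. (2023) prove single-task lower bounds with locks whose state is barely visible, an idea we also use. Zhang and Jiang (2024) use second moments of beliefs and history weights as coverage assumptions in off-policy evaluation. We compute how small the best achievable second moment can be after a change of sensor.

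**Comparison of experiments.** Garbling and deficiency are due to Blackwell (1953) and Le Cam (1964). Raginsky (2011) considers deficiencies based on information divergences. Our exponent is a weighted, multi-source variant. To our knowledge, no earlier work identifies the exponent of the upstream cost of transfer between POMDPs.

## 3 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$, $\mathtt D_{\mathtt{TV}}(P,Q)=\sum|P-Q|$ and $\mathtt D_{\mathtt H}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. Thus $\mathtt D_{\mathtt{TV}}^2\le 8\mathtt D_{\mathtt H}^2$. We set $0/0=0\cdot\infty=0$.

### 3.1 POMDPs with a Common Transition Kernel

The state, observation and action spaces $\mathcal S,\mathcal O,\mathcal A$ are finite, and $H\ge2$. A *kernel* $\mathbb T$ consists of a known initial law $\mathbb T_0$ and transitions $\mathbb T_h(\cdot|s,a)$ for $h\in[H-1]$. A *sensor* is an emission matrix $\mathbb O(o|s)$, used at every step.

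A sensor is **$\gamma$-revealing** if it has a left inverse with $\|\mathbb O^+\|_{1\to1}\le1/\gamma$. In that case $(\mathbb T,\mathbb O)$ is a $\gamma$-well-conditioned PSR of rank at most $|\mathcal S|$, with the next observations as core tests.

Policies may be randomized and history dependent. For $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, let $\pi(\tau_h)$ be the product of the action probabilities. Rewards are known functions of $\tau_H$ with values in $[0,1]$. The distance between two models is
$$\mathtt D(\theta,\theta')=\max_\pi\mathtt D_{\mathtt{TV}}(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi).$$

### 3.2 Upstream and Downstream Learning

The source tasks are $(\mathbb T,\mathbb O^n)$ for $n\in[N]$, and the target is $\theta_0^*=(\mathbb T,\mathbb O^0)$. A learner runs $K$ upstream episodes in total and $K_0$ target episodes, choosing sources and policies adaptively.

The downstream bound of Huang et al. involves two properties of a class $\hat\Theta$ built upstream.

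- The **bracketing number** $\mathcal N_\eta(\hat\Theta)$ is the least number of brackets $[l,g]$ with $\max_\pi\sum_{\tau_H}\pi(\tau_H)(g-l)(\tau_H)<\eta$ that cover the class. For a multi-task class, the condition is imposed on every task.
- The **approximation error** $\mathrm e_\alpha(\hat\Theta)$ is $\inf_{\theta\in\hat\Theta}\max_\pi\mathtt D_{\mathtt R,\alpha}(\mathbb P^\pi_{\theta_0^*},\mathbb P_\theta^\pi)$, where $\mathtt D_{\mathtt R,\alpha}$ is the Rényi divergence of order $\alpha>1$.

By Pinsker's inequality, $\mathrm e_\alpha(\hat\Theta)\ge\frac12\inf_{\theta\in\hat\Theta}\mathtt D(\theta,\theta_0^*)^2$.

### 3.3 The Sensor Exponent

A weight $w:\mathcal O\to\mathbb R_+$ is **admissible** for $\mathbb O$ if $\sum_o\mathbb O(o|s)w(o)^2\le1$ for every $s$. Conditioning step by step gives, for every kernel and policy,
$$\mathbb E\prod_{j\le h}w(o_j)^2\le1.\tag{1}$$

A **weighted garbling** of $\mathbb O$ is a nonnegative matrix $W$ on $\mathcal O\times\mathcal O$ whose row sums $w(o)=\sum_zW(o,z)$ are admissible. It produces the sub-probability kernel $(W\mathbb O)(z|s)=\sum_o\mathbb O(o|s)W(o,z)$. Blackwell's garblings are the case $w\equiv1$.

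**Definition 1 (Sensor exponent).** Let $W$ range over the weighted garblings of $\mathbb O^n$, and $\mu$ over distributions on $\mathcal S$. Define
$$d_n(s,W)=\sum_z\mathbb O^0(z|s)\log\frac{\mathbb O^0(z|s)}{(W\mathbb O^n)(z|s)},\qquad f_n(\mu)=\min_W\sum_s\mu(s)d_n(s,W),$$
$$\mathsf E=2\max_\mu\min_{n\in[N]}f_n(\mu).$$
We write $\mathsf E_n$ for the exponent when source $n$ is the only source.

**Proposition 1.**

1. $0\le\mathsf E\le2\log|\mathcal O|$. Moreover, $\mathsf E=0$ if and only if $\mathbb O^0$ is a garbling of some $\mathbb O^n$.
2. $\big(\sum_n1/\mathsf E_n\big)^{-1}\le\mathsf E\le\min_n\mathsf E_n$.
3. Suppose the state gains a component that all tasks observe through a common sensor $\mathbb U$. The sensors $\mathbb O^n\otimes\mathbb U$ have the same exponent $\mathsf E$.

## 4 A Lower Bound for Downstream Learning

Fix $\gamma_0$-revealing sensors $\mathbb O^0,\dots,\mathbb O^N$ from a finite set $\mathcal X$ of *labels* to a finite set $\mathcal Y$, with $\mathsf E>0$. In this section, constants depend only on these sensors.

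### 4.1 Construction: An Exam with Decoys

The environment first gives an exam that the target agent passes by repeating what it sees. Decoy branches hide the rare occasions on which a source agent passes. The scoring rules and the decoys come from duality. Let $\mu$ attain the maximum in Definition 1.

**Lemma 1.** For each $n$ there are a function $g_n:\mathcal X\times\mathcal Y\to\mathbb R_+$ and a distribution $\nu_n$ on $\mathcal X$ such that
$$\sum_{x,z}\mu(x)\mathbb O^0(z|x)\log g_n(x,z)\ge\frac{\mathsf E}2,\qquad\sum_y\frac{v_n(y)^2}{(\mathbb O^n\nu_n)(y)}\le1,$$
where $v_n(y)=\max_z\sum_x\mu(x)\mathbb O^n(y|x)g_n(x,z)$.

**States and sensors.** Put $\ell=\lceil|\mathcal X||\mathcal Y|\log_2(H+1)\rceil$ and $L=H-\ell-2$. The state space is $\mathcal S=\mathcal X\times\mathcal M$, where $\mathcal M=[2^\ell]\cup\{\bot_1,\dots,\bot_N\}$ is a memory. Task $n$ uses the sensor $\mathbb O^n\otimes\mathbb U$, where
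$$\mathbb U(u|\omega)=\frac{1+\mathbf 1\{u=\omega\}/H}{|\mathcal M|+1/H},\qquad u,\omega\in\mathcal M.$$

Take any action set with $|\mathcal A|\ge|\mathcal Y|$. Through fixed surjections, each action specifies a *report* in $\mathcal Y$ and a bit. Since $\mathsf E>0$, the target sensor is not constant. Choose $x_+,x_-,y_+$ with $\Delta:=\mathbb O^0(y_+|x_+)-\mathbb O^0(y_+|x_-)>0$.

**Exam (steps $1,\dots,L$).** With probability $1/(2N)$ each, the episode is decoy $n$. Its memory is $\bot_n$ and its labels are i.i.d. from $\nu_n$.

Otherwise the episode is a *candidate*. Its labels $x_h$ are i.i.d. from $\mu$, and its memory counts the past (label, report) pairs $(x_h,z_h)$. The candidate **passes** if
$$\sum_{h\le L}\log g_n(x_h,z_h)\ge\vartheta:=L\mathsf E/2-C_1\sqrt L\qquad\text{for all }n.$$
By Lemma 1 and Chebyshev's inequality, we can fix $C_1$ so that a target candidate who reports its observations passes with probability at least $3/4$. A candidate who fails moves to memory $\bot_1$.

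**Choice of an arm (steps $L+1,\dots,H-1$).** The label is $x_+$ in every branch. The bits of the first $\ell$ actions of this phase, together with $a_{H-1}$, form an *arm* $j\in\mathcal J=\{0,1\}^\ell\times\mathcal A$. A candidate who passed stores these bits in its memory.

**Payoff (step $H$).** The memory becomes $\bot_1$. The label is $x_+$ with probability $\frac12+b_j\mathbf 1\{\text{pass}\}$, and is $x_-$ otherwise. The reward is $\mathbf 1\{y_H=y_+\}$.

The only unknown is the vector $b\in[0,\frac14]^{\mathcal J}$.

### 4.2 Main Theoretical Result

**Theorem 1.** There are constants $c,C>0$ such that the following holds for all $H\ge C$. The instances above have $|\mathcal S|,|\mathcal O|\le H^C$, and their sensors are $H^{-C}$-revealing with exponent $\mathsf E$. Let $\rho=\exp(-H\mathsf E+C\sqrt H)$, and consider any learner that knows everything except $b$.

**(a)** Let $\epsilon\le c$. If, for every $b$, the learner returns an $\epsilon$-optimal target policy with probability at least $3/4$, then
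$$K_0+\rho K\ge c\,|\mathcal S||\mathcal A|/\epsilon^2.$$

**(b)** Suppose the learner uses $K\le1/(2\rho)$ upstream episodes to build a class $\hat\Theta$ with $\log\mathcal N_\eta(\hat\Theta)\le c|\mathcal S||\mathcal A|$ for some $\eta\le c$. Then for some $b$, with probability at least $1/2$,
$$\inf_{\theta\in\hat\Theta}\mathtt D(\theta,\theta_0^*)\ge c,\qquad\text{and hence}\qquad\mathrm e_\alpha(\hat\Theta)\ge c^2/2\ \text{ for all }\alpha>1.$$

**(c)** If $\mathbb U$ is replaced by the identity, the sensors are $\gamma_0$-revealing, and (a) and (b) hold with $\mathsf E/2$ in place of $\mathsf E$ in $\rho$.

**Limits of downstream transfer.** Each of these tasks is learnable from scratch with $\mathrm{poly}(H,|\mathcal A|,1/\epsilon)$ episodes (Liu et al., 2022). Yet by (a), $\exp(H\mathsf E-O(\sqrt H))$ upstream episodes leave the $|\mathcal S||\mathcal A|/\epsilon^2$ downstream lower bound intact.

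Part (b) covers the class of Huang et al., whose log bracketing number is $\tilde O(H|\mathcal S||\mathcal O|)$, once $|\mathcal A|$ is a large enough polynomial in $H$. This does not contradict their conditional theorem. It shows that no upstream algorithm can make the approximation error in that theorem small at subexponential cost.

## 5 Upstream Learning at the Optimal Exponent

We now allow an arbitrary kernel and unknown $\gamma$-revealing source sensors. Let $\boldsymbol\Theta$ be the class of all such upstream models. The learner is given $\epsilon,\delta\in(0,1)$ and a number $\bar{\mathsf E}\in[0,2\log|\mathcal O|]$, and it prepares for all targets with exponent at most $\bar{\mathsf E}$.

### 5.1 Algorithm: Upstream Learning for Sensor Transfer (UST)

Set $B=2H|\mathcal O|$, $p=\epsilon/(4H|\mathcal S|)$, and
$$\sigma_0=p\exp\Big[-\Big(\sqrt{H\bar{\mathsf E}/2+3}+\sqrt{(2+\log B)\log(1/p)}\Big)^2\Big],\qquad\zeta=\frac{\gamma^2\sigma_0\epsilon}{16H|\mathcal O|^2}.$$

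A *query* consists of a source $n$, a policy $\pi$, a weight $w:\mathcal O\to[0,B]$, a step $h<H$ and two observations $o,o'$. Its value in a model $\theta$ is
$$Q_\theta=\mathbb E^\pi_{\theta_n}\big[\bar w_{h-1}\mathbf 1\{o_h=o,\,o_{h+1}=o'\}\big],\qquad\bar w_j=\min\Big\{\zeta^{-1},\prod_{i\le j}w(o_i)\Big\}.$$
The query *separates* $\theta$ and $\theta'$ if $w$ is admissible for the $n$-th sensors of both models and $|Q_\theta-Q_{\theta'}|>\zeta$.

> **Algorithm 1 (UST).** The parameters $m,\beta,k_{\max}$ are set in Appendix C.2. Start with $\mathcal B=\boldsymbol\Theta$.
>
> For $k=1,\dots,k_{\max}$:
>
> 1. Find a query that separates two models in $\mathcal B$, and call its source and policy $n_k,\pi_k$. If there is none, leave the loop.
> 2. For every $j<H$ and $a\in\mathcal A$, run $m$ episodes in source $n_k$ with the policy $\pi_k^{j,a}$, which follows $\pi_k$ for $j-1$ steps and then always plays $a$.
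> 3. Let $\mathcal B$ be the set of models whose log-likelihood on all data is within $\beta$ of the supremum over $\boldsymbol\Theta$.
>
> Partition the space of source sensor entries into cubes of side $\zeta^2/B^3$. For each cube that contains the sensors of a model in $\mathcal B$, keep one such model. **Output** the list $\hat{\mathcal T}$ of their kernels.

The main change from the algorithm UMT-PSR of Huang et al. is in step 1. Planning with weighted moments, instead of total variation, emphasizes the episodes in which the source agent probably behaved as a target agent would.

### 5.2 Main Theoretical Result

**Theorem 2.** Let $\iota=\log\frac{2NH|\mathcal S||\mathcal O||\mathcal A|}{\gamma\epsilon\delta}$. For an absolute constant $C$, UST satisfies
$$K\le\exp\Big[\big(\sqrt{H\bar{\mathsf E}}+C\iota\big)^2\Big],\qquad\log|\hat{\mathcal T}|\le CN|\mathcal S||\mathcal O|\,(H\bar{\mathsf E}+\iota^2).$$
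With probability at least $1-\delta$, the cube of the true source sensors contributes a kernel $\hat{\mathbb T}$ such that
$$\mathtt D\big((\hat{\mathbb T},\mathbb O^0),(\mathbb T,\mathbb O^0)\big)\le\epsilon$$
for every target sensor $\mathbb O^0$ with exponent at most $\bar{\mathsf E}$.

**Tightness.** Take $\bar{\mathsf E}=\mathsf E$ and let all other parameters be polynomial in $H$. Then $K\le\exp(H\mathsf E+\tilde O(\sqrt H))$, and both obstructions in Theorem 1 disappear.

- With known sensors, planning in $(\hat{\mathbb T},\mathbb O^0)$ gives an $\epsilon$-optimal policy with $K_0=0$.
- With unknown sensors and a $\gamma$-revealing target, pair $\hat{\mathcal T}$ with all $\gamma/3$-revealing sensors. This class has log bracketing number $\tilde O(NH|\mathcal S||\mathcal O|)$, which for fixed $N$ is the size obtained by Huang et al. It also has $\mathrm e_\alpha=\tilde O(H\epsilon)$ for a suitable $\alpha$ (Appendix C.4).

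**The polynomial case.** If $\mathsf E=0$, then $\mathbb O^0=G\mathbb O^n$ for a garbling $G$. Every target policy can then be simulated in source $n$. By data processing, an $\epsilon$-accurate estimate $(\hat{\mathbb T},\hat{\mathbb O}^n)$ of that source gives an $\epsilon$-accurate target model $(\hat{\mathbb T},G\hat{\mathbb O}^n)$. So the original plug-in class is accurate in $\mathtt D$ after polynomially many episodes.

### 5.3 Important Examples

**Example 1 (Replacing a noisy sensor by a perfect one).** Let the label be a bit that the target sees exactly. If the source flips it with probability $t<1/2$, then $\mathsf E=2\log\frac1{1-t}$. If the source erases it with probability $t\in(0,1)$, then $\mathsf E=\log\frac1{1-3t/4}$.

In the second case, the source guesses $H$ uniform labels correctly with probability $P=(1-t/2)^H$. The cost $e^{H\mathsf E}$ lies strictly between $1/P$ and $1/P^2$ on the exponential scale. Reachability alone therefore does not determine the cost.

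**Example 2 (Linear combination of source tasks).** Let the label be two bits. Source $n\in\{1,2\}$ outputs $n$, the $n$-th bit, and the other bit flipped with probability $t\in(0,\frac12)$. Let $\mathbb O^0=\frac12(\mathbb O^1+\mathbb O^2)$. In latent-state coordinates, the target operators are the average of the source operators, in the spirit of Example 3 of Huang et al. Nevertheless, $\mathsf E>0$.

**Example 3 (An exponential benefit of multiple sources).** Let the label be $(i,x)\in[N]\times\{0,1\}$, seen exactly by the target. Source $n$ also sees it, except that $x$ is flipped with probability $t\in(0,\frac12)$ when $i=n$. Then $\mathsf E_n=2\log\frac1{1-t}$ and $\mathsf E=\mathsf E_n/N$. Pooling the sources takes the $N$-th root of the worst-case cost. By Proposition 1(2), no collection of $N$ sources improves on its best member by more.

## 6 Conclusion

For POMDPs with a common kernel, the worst-case upstream cost of transfer has exponent exactly $\mathsf E$, and it is polynomial precisely under Blackwell dominance by one source. The lower bound adds a polynomial-size memory to the state. The upper bound assumes time-invariant sensors and is not computationally efficient. The exact second-order term remains open.

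---

# Supplementary Materials

We use the minimax theorem (Sion, 1958) in the following form. For a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and the supremum can be exchanged.

## A Properties of the Sensor Exponent

Rows of $W$ indexed by observations that $\mathbb O^n$ never emits are irrelevant. The remaining rows range over a compact convex set, on which $d_n(s,\cdot)$ is convex and lower semicontinuous. So the minimum in $f_n$ is attained.

Mixing $W$ with a small multiple of the uniform garbling shows that $f_n$ is an infimum of linear functions with finite coefficients. Hence $f_n$ is concave and upper semicontinuous, and the maximum in $\mathsf E$ is attained.

**Proof of Proposition 1.** (1) Since $(W\mathbb O^n)(\cdot|s)$ has mass at most one, $d_n(s,W)\ge0$, with equality only if it equals $\mathbb O^0(\cdot|s)$. The uniform garbling gives $d_n\le\log|\mathcal O|$.

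If the target is a garbling of a source, then $\mathsf E=0$. Conversely, if $\mathsf E=0$, the uniform $\mu$ yields $n$ and $W$ with $W\mathbb O^n=\mathbb O^0$. Under every state, $w$ then has mean one and second moment at most one. So $w=1$ on all possible observations, and $W$ can be taken to be a garbling.

(2) The upper bound is immediate. For the lower bound, assume that all $\mathsf E_n>0$. Let $\mu_n$ maximize $f_n$, and put $\mu=\sum_nt_n\mu_n$ with probabilities $t_n\propto1/\mathsf E_n$. Concavity and nonnegativity give $2f_n(\mu)\ge t_n\mathsf E_n=(\sum_i1/\mathsf E_i)^{-1}$ for every $n$.

(3) Using $W\otimes I$ shows that the exponent does not increase. Conversely, fix a value $\omega$ of the new component. Given a weighted garbling $W'$ of $\mathbb O^n\otimes\mathbb U$, put
$$W(o,z)=\sum_{u,u'}\mathbb U(u|\omega)\,W'\big((o,u),(z,u')\big).$$
Its row sums are admissible by Jensen's inequality. By the log-sum inequality, its cost at $s$ is at most the cost of $W'$ at $(s,\omega)$. Now use the distribution $\mu\otimes\delta_\omega$. ∎

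## B Proofs for the Lower Bound

**Proof of Lemma 1.** Let $W^*$ attain $f_n(\mu)$. Set $g_n(x,z)=\mathbb O^0(z|x)/(W^*\mathbb O^n)(z|x)$ where $\mu(x)\mathbb O^0(z|x)>0$, and $g_n=0$ elsewhere. The first sum in the lemma equals $f_n(\mu)\ge\mathsf E/2$.

For any weighted garbling $W$, the derivative of the objective from $W^*$ towards $W$ is nonnegative. This says
$$\sum_{x,z}\mu(x)g_n(x,z)(W\mathbb O^n)(z|x)\le1.$$
Placing the whole weight of row $y$ on a report that attains $v_n(y)$ gives $\langle v_n,w\rangle\le1$ for every admissible $w$. By homogeneity, $\langle v_n,w\rangle^2\le\max_\nu\langle\mathbb O^n\nu,w^2\rangle$ for all $w\ge0$. Since $2x-x^2\le1$,
$$\sup_{w\ge0}\min_\nu\big[2\langle v_n,w\rangle-\langle\mathbb O^n\nu,w^2\rangle\big]\le1.$$
By the minimax theorem, one distribution $\nu_n$ works for all $w$. Maximizing over each $w(y)$ separately gives the second inequality. ∎

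The law of the first $H-1$ steps and of the pass event does not depend on $b$. Let $q=\mathbb P(\text{pass}\mid\tau_{H-1})$.

**Lemma 2.** In every source and under every policy, $\mathbb E q^2\le4Ne^{-2\vartheta}$. If $\mathbb U$ is the identity, then $\mathbb Eq^2\le e^{-\vartheta}$.

*Proof.* Fix source $n$ and write $\tau=\tau_{H-1}$. Let $U_-$ and $U_+=(1+1/H)U_-$ be the two values of $\mathbb U$, and put $A(\tau)=\pi(\tau)\prod_{L<h<H}\mathbb O^n(y_h|x_+)$.

We have $\mathbf 1\{\text{pass}\}\le e^{-\vartheta}\prod_{h\le L}g_n(x_h,z_h)$. Summing over the labels gives the first bound below, and decoy $n$ gives the second:
$$\mathbb P(\tau,\text{pass})\le\frac{e^{-\vartheta}}2U_+^{H-1}A(\tau)\prod_{h\le L}v_n(y_h),\qquad\mathbb P(\tau)\ge\frac1{2N}U_-^{H-1}A(\tau)\prod_{h\le L}(\mathbb O^n\nu_n)(y_h).$$
For a fixed observation sequence, $\pi(\tau)$ sums to one over the actions. Therefore
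$$\mathbb Eq^2=\sum_\tau\frac{\mathbb P(\tau,\text{pass})^2}{\mathbb P(\tau)}\le\frac N2e^{-2\vartheta}\Big(\frac{|\mathcal M|U_+^2}{U_-}\Big)^{H-1}\Big(\sum_y\frac{v_n(y)^2}{(\mathbb O^n\nu_n)(y)}\Big)^L.$$
The last factor is at most one by Lemma 1. The factor before it is at most $e^2$, because $|\mathcal M|U_-\le1$.

Now let $\mathbb U$ be the identity. A candidate's current label is independent of the past and of the current memory. So the conditional mean of $g_n(x_h,z_h)$ is at most $\sum_yv_n(y)$, which is at most one by Lemma 1 and Cauchy–Schwarz. Markov's inequality gives $\mathbb Eq^2\le\mathbb P(\text{pass})\le e^{-\vartheta}$. ∎

**Proof of Theorem 1.** The size bounds are immediate, and Proposition 1(3) gives the exponent. Write $\mathbb U=tI+(1-t)\Pi$, where $\Pi$ is the uniform channel and $t=1/(H|\mathcal M|+1)$. Then $\mathbb U^{-1}=t^{-1}(I-(1-t)\Pi)$ has norm at most $2/t$, which proves the revealing property. For large $C$, Lemma 2 gives $\mathbb Eq^2\le\rho$ in every upstream episode.

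The history $\tau_{H-1}$ determines the arm $j$. Given this history, the last label is $x_+$ with probability $\frac12+qb_j$. By data processing, the KL divergence of one episode under $b=0$ from the same episode under $b$ is at most
$$\mathbb E\big[-\tfrac12\log(1-4q^2b_j^2)\big]\le4\,\mathbb E[q^2b_j^2].\tag{2}$$

For a target policy $\pi$, let $p^\pi(j)$ be the probability of passing and choosing arm $j$. The value of $\pi$ is $V_0+\Delta\sum_jb_jp^\pi(j)$, where $V_0$ is a constant. Every policy has $\sum_jp^\pi(j)\le\frac12$, and for each $j$ some policy has $p^\pi(j)\ge\frac38$. Let $J=|\mathcal J|$. For large $H$, we have $J\ge8$ and $J\ge|\mathcal S||\mathcal A|/(2|\mathcal X|)$.

*(a)* Put $\lambda=8\epsilon/\Delta$, which is at most $\frac14$ for small $c$. Let $P_j$ be the law of the whole interaction when $b$ equals $\lambda$ at arm $j$ and zero elsewhere. Let $P_0$ be its law when $b=0$.

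Under $P_j$, an $\epsilon$-optimal output $\bar\pi$ must have $p^{\bar\pi}(j)\ge\frac14$. Any output has this property for at most two arms. By (2) and the chain rule, $\sum_j\mathrm{KL}(P_0\|P_j)\le4\lambda^2(K_0+\rho K)$. Pinsker's and Jensen's inequalities give
$$\frac34-\frac2J\le\sqrt{\frac1{2J}\sum_j\mathrm{KL}(P_0\|P_j)}.$$
Hence $K_0+\rho K\ge J/(8\lambda^2)$.

*(b)* Distinct vectors in $\{0,\frac14\}^{\mathcal J}$ give targets whose values differ by at least $3\Delta/32$ under some policy. These targets are at distance at least $3\Delta/16$.

Take $c\le\Delta/16$, and call $b$ *captured* if its target is at distance less than $c$ from $\hat\Theta$. The models in one $\eta$-bracket capture at most one $b$. For small $c$, at most $2^J/4$ vectors are therefore captured. So some $b$ is captured with $P_0$-probability at most $\frac14$.

By (2), the upstream data under $0$ and under this $b$ have KL divergence at most $\rho K/4\le\frac18$. By Pinsker's inequality, $b$ is captured with probability at most $\frac12$ when it is the truth.

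*(c)* Repeat the argument with the second bound of Lemma 2. ∎

## C Proofs for Upstream Learning

### C.1 Weighted Reachability

**Lemma 3.** Suppose $\mathsf E\le\bar{\mathsf E}$, and put $\kappa=H\bar{\mathsf E}/2+3$. There are probabilities $\lambda_n$ and weighted garblings $W_n$, with row sums $w_n$, such that for all $n,s,z$,
$$w_n\le B,\quad\sum_o\mathbb O^n(o|s)w_n(o)^2\le1-\frac1{2H},\quad(W_n\mathbb O^n)(z|s)\ge\frac1B,\quad\sum_n\lambda_nd_n(s,W_n)\le\frac\kappa H.$$

*Proof.* Apply the minimax theorem to $\langle\mu,d\rangle$, where $d$ ranges over the convex hull of the finite vectors $d_n(\cdot,W)$. Some convex combination has all coordinates at most $\mathsf E/2+1/H$. By convexity in $W$, terms with the same $n$ can be merged. This gives probabilities $\lambda_n$ and matrices $W_n^\circ$.

Set to zero the rows of $W_n^\circ$ whose sums exceed $B$. By admissibility, each entry of $W_n^\circ\mathbb O^n$ falls by at most $1/B$. Multiply the resulting matrix by $1-1/H$ and add $1/B$ to every entry. Call the result $W_n$.

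The first and third properties are immediate, and the second follows from Minkowski's inequality. Finally, $W_n\mathbb O^n\ge(1-1/H)W_n^\circ\mathbb O^n$, so each cost rises by at most $2/H$. ∎

**Lemma 4.** If some target policy has $\mathbb P(s_h=s)\ge p$, then some source $n$ and source policy satisfy
$$\mathbb E\Big[\mathbf 1\{s_h=s\}\prod_{j<h}w_n(o_j)\Big]\ge\sigma_0.$$

*Proof.* In source $n$, draw $z_j\sim W_n(o_j,\cdot)/w_n(o_j)$ and feed $z_j$ to the target policy. Let $\sigma_n$ be the expectation in the lemma under this policy. Summing out $o_j$ replaces each target emission probability $\mathbb O^0(z_j|s_j)$ by $(W_n\mathbb O^n)(z_j|s_j)$.

Put $\phi_n=\log(\mathbb O^0/W_n\mathbb O^n)$, $\phi=\sum_n\lambda_n\phi_n$, $\Phi=\sum_{j<h}\phi(s_j,z_j)$ and $F=\{s_h=s\}$. Taking expectations in the target task and using convexity twice,
$$\sum_n\lambda_n\sigma_n\ge\mathbb E[\mathbf 1_Fe^{-\Phi}]\ge p\exp(-\mathbb E[\Phi\mid F]).$$

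Given any state, Lemma 3 yields $\phi\le\log B$ and $\mathbb E\phi\le\kappa/H$, and convexity yields $\mathbb Ee^{-\phi}\le1$. Let $\chi=2+\log B$. The elementary inequality $x^2\le(2+\max\{x,0\})(e^{-x}-1+x)$ then gives $\mathbb E\phi^2\le\chi\kappa/H$.

Since $e^x\le1+x+x^2$ for $x\le1$, conditioning step by step gives $\mathbb Ee^{t\Phi}\le\exp((t+t^2\chi)\kappa)$ for $0<t\le1/\chi$. By Jensen's inequality,
$$\mathbb E[\Phi\mid F]\le\kappa+t\chi\kappa+t^{-1}\log(1/p).$$
With $t=\min\{1/\chi,\sqrt{\log(1/p)/(\chi\kappa)}\}$, the right side is at most $(\sqrt\kappa+\sqrt{\chi\log(1/p)})^2$. ∎

### C.2 Confidence Sets and Termination

Let $\theta^*$ be the true upstream model. With $C_2$ a large absolute constant, set
$$\varepsilon_1=\frac{\gamma\zeta}{4HB^4},\qquad k_{\max}=\lceil C_2NH|\mathcal O|\log(NH|\mathcal O|m)\rceil,\qquad\bar K=k_{\max}H|\mathcal A|m,$$
$$\eta=\bar K^{-2},\qquad\beta=\log\big(2e\,\mathcal N_\eta(\boldsymbol\Theta)/\delta\big).$$
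Rounding all parameters up and down to a grid of mesh $\eta/(8H(|\mathcal S|+|\mathcal O|))$ produces $\eta$-brackets. Hence
$$\log\mathcal N_\eta(\boldsymbol\Theta)=O\big((H|\mathcal S|^2|\mathcal A|+N|\mathcal S||\mathcal O|)\log(H|\mathcal S||\mathcal O|/\eta)\big).$$
In particular, $\beta$ grows only logarithmically in $m$. Let $m$ be the least integer with
$$m\ge|\mathcal O|^2|\mathcal A|\,(256\beta+4|\mathcal O||\mathcal A|)/(\gamma\varepsilon_1)^2.\tag{3}$$

The next lemma is standard; compare Propositions 1 and 2 of Huang et al.

**Lemma 5.** With probability at least $1-\delta$, throughout the run, $\theta^*\in\mathcal B$ and every $\theta\in\mathcal B$ satisfies $\sum_i\mathtt D_{\mathtt H}^2(P_{\theta,i},P_{\theta^*,i})\le2\beta$. Here $i$ ranges over past episodes, and $P_{\theta,i}$ is the law of episode $i$ under $\theta$.

*Proof.* Fix a bracket. Let $g_i$ be its upper function for the source of episode $i$, multiplied by the action probabilities. Let $r_i$ be the value of $g_i/P_{\theta^*,i}$ on that episode, and put $A_i=\sum\sqrt{g_iP_{\theta^*,i}}$.

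Both $\prod_i\frac{r_i}{1+\eta}$ and $\prod_i\sqrt{r_i}\,e^{1-A_i}$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-\delta$, for all brackets and all times,
$$\sum_i\log r_i\le\beta,\qquad\sum_i(1-A_i)\le\beta-1-\tfrac12\sum_i\log r_i.$$
The first bound gives $\theta^*\in\mathcal B$. If $\theta\in\mathcal B$ lies in the bracket, then $\sum_i\log r_i\ge-\beta$ and $1-A_i\ge\mathtt D_{\mathtt H}^2(P_{\theta,i},P_{\theta^*,i})-\sqrt\eta$. The second bound then gives the claim. ∎

Fix a source. For a model $\theta$ with kernel $\tilde{\mathbb T}$ and sensor $\tilde{\mathbb O}$ in that source, define
$$\mathbf M_j(o,a)=\tilde{\mathbb O}\,\tilde{\mathbb T}_{j,a}\,\mathrm{diag}(\tilde{\mathbb O}(o|\cdot))\,\tilde{\mathbb O}^+,\qquad\psi_0=\tilde{\mathbb O}\mathbb T_0,\qquad\psi(\tau_j)=\mathbf M_j(o_j,a_j)\psi(\tau_{j-1}).$$
Then $\psi(\tau_j)$ lists the probabilities $\mathbb P_\theta(o_{1:j},o_{j+1}=\cdot\mid a_{1:j})$. Its normalization $\bar\psi(\tau_j)$ is the law of the next observation. Also,
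$$\sum_o\|\mathbf M_j(o,a)x\|_1\le\|x\|_1/\gamma.\tag{4}$$

Stars denote the same objects for $\theta^*$. Let $\Gamma_j$ stack the matrices $(\mathbf M_j-\mathbf M_j^*)(o,a)$ over all $(o,a)$. Put $\mathrm{err}_j=\|\Gamma_j\bar\psi^*(\tau_{j-1})\|_1$ and $\mathrm{err}_0=\|\psi_0-\psi_0^*\|_1$.

**Lemma 6.** Consider a query with policy $\pi$ whose weight is admissible for the sensor of $\theta$. If $\mathbb E^\pi_{\theta^*}\mathrm{err}_j^2\le\varepsilon_1^2$ for $0\le j<H$, then $|Q_\theta-Q_{\theta^*}|\le\zeta/2$.

*Proof.* The weight need not be admissible for the true sensor, so we must also control its true second moment. Let $F\ge0$ be a function of $o_{1:i}$. Telescoping gives
$$\psi(\tau_{i-1})-\psi^*(\tau_{i-1})=\sum_{j=0}^{i-1}\mathbf M_{i-1}\cdots\mathbf M_{j+1}x_j,$$
where $x_0=\psi_0-\psi_0^*$ and $x_j=(\mathbf M_j-\mathbf M_j^*)(o_j,a_j)\psi^*(\tau_{j-1})$.

Multiply by $F$ and by the action probabilities after $\tau_j$, and sum over the continuations of $\tau_j$. For $j<i-1$, the $j$-th term becomes $\sum_s[\tilde{\mathbb O}^+x_j]_sV_j(s)$. Here $V_j(s)$ is the mean of $F$ when $\theta$ is started from $s_{j+1}=s$ after history $\tau_j$. For $j=i-1$, the term is $\sum_{o_i}[x_j]_{o_i}F$.

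We use two choices of $F$, with the convention $\bar w_{-1}=\bar w_0=1$.

- For $F=\bar w_i^2$, set $r=2$. By (1), $V_j\le\bar w_j^2\le B^2\bar w_{j-1}^2$. For the last term, $F\le B^4\bar w_{j-1}^2$.
- For the function in the query, set $r=1$ and $i=h+1$. By (1), $V_j\le\bar w_j\le B\bar w_{j-1}$. For the last term, $F\le\bar w_{j-1}$.

In both cases, summing over $\tau_j$ gives
$$|\mathbb E_\theta^\pi F-\mathbb E_{\theta^*}^\pi F|\le\frac{B^4}\gamma\sum_{j<i}\mathbb E^\pi_{\theta^*}\big[\bar w_{j-1}^{\,r}\,\mathrm{err}_j\big].\tag{5}$$

We show by induction that $\mathbb E^\pi_{\theta^*}\bar w_i^2\le4$. Apply (5) with $r=2$, using $\bar w^2\le\bar w/\zeta$, Cauchy–Schwarz and the induction hypothesis. This gives $\mathbb E^\pi_{\theta^*}\bar w_i^2\le1+2HB^4\varepsilon_1/(\gamma\zeta)=\frac32$.

Now (5) with $r=1$ gives $|Q_\theta-Q_{\theta^*}|\le2HB^4\varepsilon_1/\gamma=\zeta/2$. ∎

**Lemma 7.** On the event of Lemma 5, the loop ends because no separating query exists.

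*Proof.* Fix a source, a step $j$ and an action $a$. Add and subtract $\mathbf M_j(o,a)\bar\psi(\tau_{j-1})$ and use (4). This shows that
$$\sum_o\|(\mathbf M_j-\mathbf M_j^*)(o,a)\bar\psi^*(\tau_{j-1})\|_1$$
is at most $2/\gamma$ times the $\mathtt D_{\mathtt{TV}}$ distance between the two conditional laws of $(o_j,o_{j+1})$, given $\tau_{j-1}$ and action $a$. If $\tau_{j-1}$ is impossible under $\theta$, define its conditional law from an arbitrary state.

By the triangle inequality, the mean squared Hellinger distance between conditional laws is at most four times the squared Hellinger distance between the joint laws. With $\Sigma_j^\pi=\mathbb E_{\theta^*}^\pi[\bar\psi^*(\tau_{j-1})\bar\psi^*(\tau_{j-1})^\top]$, we obtain
$$\mathrm{tr}(\Gamma_j\Sigma_j^\pi\Gamma_j^\top)\le\frac{128}{\gamma^2}\sum_a\mathtt D_{\mathtt H}^2\big(\mathbb P_\theta^{\pi^{j,a}},\mathbb P_{\theta^*}^{\pi^{j,a}}\big).$$

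Let $U_{k,j}^n=I/m+\sum_{t<k:\,n_t=n}\Sigma_j^{\pi_t}$. By (4), $\|\Gamma_j\|_F^2\le4|\mathcal O||\mathcal A|/\gamma^2$. So by Lemma 5, every $\theta\in\mathcal B$ at iteration $k$ satisfies
$$\mathrm{tr}(\Gamma_jU_{k,j}^n\Gamma_j^\top)\le(256\beta+4|\mathcal O||\mathcal A|)/(\gamma^2m).$$

Suppose iteration $k$ finds a separating query, source $n_k$ has been sampled before, and $\Sigma_j^{\pi_k}\preceq U_{k,j}^{n_k}$ for all $j$. The matrix $\Gamma_j$ has $|\mathcal O|^2|\mathcal A|$ rows, so (3) gives $\mathbb E_{\theta^*}^{\pi_k}\mathrm{err}_j^2\le\varepsilon_1^2$. Also, $\mathrm{err}_0^2\le16\beta/m\le\varepsilon_1^2$. By Lemma 6, both separated models have values within $\zeta/2$ of $Q_{\theta^*}$, which is a contradiction.

Hence every iteration that finds a query either visits a new source or at least doubles one of the determinants $\det U^n_{k,j}$. In $k$ iterations, each determinant grows by a factor of at most $(1+km)^{|\mathcal O|}$. Therefore $k\le N+NH|\mathcal O|\log_2(1+km)$, which forces $k<k_{\max}$. ∎

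### C.3 Proof of Theorem 2

We have $\log(1/\zeta)=O(H\bar{\mathsf E}+\iota^2)$, which bounds the number of cubes as claimed. By (3), $\bar K\le e^{O(\iota)}\sigma_0^{-2}$, which gives the bound on $K$.

Work on the event of Lemma 5. Since $\theta^*\in\mathcal B$, its cube contributes a model $\hat\theta$ with kernel $\hat{\mathbb T}$. The sensor entries of $\hat\theta$ are within $\zeta^2/B^3$ of the truth. Fix a target with $\mathsf E\le\bar{\mathsf E}$. Since $|\mathcal O|B^2\cdot\zeta^2/B^3\le1/(2H)$, the weights of Lemma 3 are admissible for both $\theta^*$ and $\hat\theta$.

Suppose some target policy reaches $s$ at step $h<H$ with probability at least $p$. Take the source $n$ and the policy from Lemma 4, and let the policy play a fixed action $a$ at step $h$. We compare the queries with weight $w_n$ in three steps.

1. By Lemma 7, their values in $\hat\theta$ and $\theta^*$ differ by at most $\zeta$.
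2. Giving $\hat\theta$ the true sensors changes its law by at most $H|\mathcal O|\zeta^2/B^3\le\zeta^2$ in $\mathtt D_{\mathtt{TV}}$. This changes each value by at most $\zeta$.
3. By (1), removing the clipping changes each value by at most $\zeta$ in either model.

So the unclipped moment matrices of $(\mathbb T,\mathbb O^n)$ and $(\hat{\mathbb T},\mathbb O^n)$, indexed by $(o,o')$, differ by at most $4\zeta$ in each entry. Apply $(\mathbb O^n)^+$ to both indices and keep the entries whose first index is $s$:
$$\big\|\sigma\,\mathbb T_h(\cdot|s,a)-\hat\sigma\,\hat{\mathbb T}_h(\cdot|s,a)\big\|_1\le4|\mathcal O|^2\zeta/\gamma^2.$$
Here $\sigma\ge\sigma_0$ and $\hat\sigma$ are the weighted probabilities of $s_h=s$ in the two models. Summing the coordinates shows that $|\sigma-\hat\sigma|$ obeys the same bound. Hence
$$\|\mathbb T_h(\cdot|s,a)-\hat{\mathbb T}_h(\cdot|s,a)\|_1\le\frac{8|\mathcal O|^2\zeta}{\gamma^2\sigma_0}=\frac\epsilon{2H}.$$

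Every other pair $(h,s)$ has probability less than $p$ under all target policies. Replacing the transitions one step at a time gives
$$\mathtt D\big((\hat{\mathbb T},\mathbb O^0),(\mathbb T,\mathbb O^0)\big)\le\max_\pi\sum_{h<H}\mathbb E^\pi_{\theta_0^*}\big\|(\mathbb T_h-\hat{\mathbb T}_h)(\cdot|s_h,a_h)\big\|_1\le\frac\epsilon2+2H|\mathcal S|p=\epsilon.\qquad∎$$

### C.4 From Total Variation to Rényi Divergence

In the model $(\hat{\mathbb T},\mathbb O^0)$, mix the sensor with uniform noise at rate $\epsilon/H$. A $\gamma$-revealing sensor remains $\gamma/3$-revealing, and the distance to the target becomes at most $3\epsilon$.

The likelihood ratio $r$ of the target to this model is at most $e^\Lambda$, where $\Lambda=H\log(H|\mathcal O|/\epsilon)$. For $1\le r\le e^\Lambda$, we have $r^{1/\Lambda}\le1+2\Lambda^{-1}\log r$ and $\log r\le(1+\Lambda)(1-1/r)$. With $\alpha=1+1/\Lambda$, every policy therefore satisfies
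$$\mathtt D_{\mathtt R,\alpha}=\Lambda\log\mathbb E_{\theta_0^*}r^{1/\Lambda}\le(1+\Lambda)\mathtt D_{\mathtt{TV}}\le3\epsilon(1+\Lambda).$$

## D Proofs for the Examples

**Example 1.** Let $\mu$ be uniform, and let $r(y)$ be the largest posterior probability of a label given the source output $y$. For every weighted garbling, Jensen's inequality and Cauchy–Schwarz give
$$\sum_x\mu(x)d_1(x,W)\ge-\log\mathbb E[r(y)w(y)]\ge-\tfrac12\log\mathbb Er(y)^2.$$
Conversely, take $w=r/\sqrt{\mathbb Er^2}$ and report a most likely label, breaking ties uniformly. By symmetry, $w$ is admissible and both labels have cost $-\frac12\log\mathbb Er^2$. Thus $\mathsf E=-\log\mathbb Er^2$. The value of $\mathbb Er^2$ is $(1-t)^2$ for flips and $1-3t/4$ for erasures.

**Example 2.** Under source 1, the labels $00$ and $01$ have the same set of possible outputs, and every garbling preserves this property. Under the target, their sets of possible outputs differ. The same argument applies to source 2 with the labels $00$ and $10$. Proposition 1(1) gives $\mathsf E>0$.

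**Example 3.** The choice $W=I$ gives $d_n((i,x),I)=\mathbf 1\{i=n\}\log\frac1{1-t}$. Hence $\mathsf E_n\le2\log\frac1{1-t}$ and $\mathsf E\le\frac2N\log\frac1{1-t}$. The lower bound in Example 1, with $\mu$ uniform on $\{(n,0),(n,1)\}$, gives equality for $\mathsf E_n$. Proposition 1(2) then gives equality for $\mathsf E$. ∎
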